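\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sI}{\mathsf I}

\title{Identifying the layers of a hypergraph\\ from the aggregate similarity matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilayer hypergraph stochastic block model on $N$ nodes is observed through its aggregate similarity matrix, which counts the hyperedges shared by each pair of nodes. We ask what this matrix reveals about the layers that produced it, for instance about their hyperedge sizes. For two models with hyperedges of size at most $11$ and average degree at most $N^{1-\varepsilon}$, we give a necessary and sufficient condition for the matrices to be asymptotically indistinguishable, and we find their total variation distance in the critical window. The same condition applies to all sizes when the models have a graph layer. The intensity of hyperedges of each size is identifiable up to degree $N^{16/19}$, and this exponent is best possible. The first information to be lost concerns groups of seven nodes, even when both smaller and larger groups are present.

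\medskip\noindent\textbf{Keywords:} hypergraph SBM, multilayer, similarity matrix, identifiability, total variation, signed clique counts

\noindent\textbf{MSC2020:} 05C65, 05C80, 62F05, 62H30, 94A17
\end{abstract}

\section{Introduction}

Data on group interactions are often reduced to pairwise counts before they are released. Alaluusua, Avrachenkov, Kumar and Leskel\"a \cite{AAKL} showed that the communities of a multilayer hypergraph can be recovered from such counts. One of their motivations is privacy, because the counts do not record which layer an interaction came from. The counts may still carry statistical traces of the layers, as the following two situations suggest.
\begin{enumerate}
\item \textbf{Restaurants.} In an example of \cite{AAKL}, a layer is a restaurant and a hyperedge is a party sharing a table. We are told how often each two people have dined together. Can we tell whether some restaurant has tables for seven?
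\item \textbf{Model selection.} An analyst has a co-occurrence matrix and two candidate models with different group sizes. Is there any test that can decide between them?
\end{enumerate}

We use the hypergraph stochastic block model (HSBM) of \cite{AAKL}, observed over several rounds. Let $N$ be even and let $\sigma\in\{\pm1\}^N$, with $\sum_i\sigma_i=0$, be the community structure. A \emph{design} $\cA$ is a finite list of layers $m=1,\dots,M$ that does not depend on $N$. Layer $m$ has a size $d_m\ge2$ and a kernel $\alpha^{(m)}:\{\pm1\}^{d_m}\to(0,\infty)$, invariant under permutations and under a global change of sign. A layer of size $2$ is a \emph{graph layer}. In each of $n=n_N\geq 1$ rounds, each node set $e$ of size $d_m$ is a hyperedge of layer $m$ with probability
\[
 \frac{\alpha^{(m)}(\sigma_e)\log N}{\binom{N-1}{d_m-1}},
\]
independently over sets, layers and rounds. For $i\neq j$, the entry $W_{ij}$ of the \emph{aggregate similarity matrix} is the total number of hyperedges that contain both $i$ and $j$. The case $n=1$ is the model of \cite{AAKL}, and general $n$ is the same model with $nM$ layers. We put
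\[
 D=n\log N,\qquad q=D/N,
\]
so that the degrees have order $D$ and the entries of $\E W$ have order $q$. Throughout, $D=N^{\delta+o(1)}$ for some $0\le\delta<1$.

Given two designs $\cA$ and $\cA'$, let $P$ and $P'$ be the two laws of $W$, for the same $\sigma$ and $n$. The smallest sum of the two error probabilities of a test between them is $1-\tv(P,P')$. The designs are \emph{distinguishable} if $\tv(P,P')\to1$ and \emph{indistinguishable} if $\tv(P,P')\to0$. Our aim is to decide which is the case. Additional rounds bring more hyperedges, but they also make the hyperedges overlap, and we will see that the second effect can win.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:num} evaluates them on examples. The proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:concl} lists what remains open.

\section{Related work}\label{sec:related}

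Community recovery from the similarity matrix by semidefinite programming (SDP) was studied by Kim, Bandeira and Goemans \cite{KBG} and by Gaudio and Joshi \cite{GJ}, and was extended to non-uniform multilayer models in \cite{AAKL}. For non-uniform models with the whole hypergraph observed, see \cite{DW,FSZ,Wang}. The target in these works is $\sigma$.

A second line of work reconstructs individual hyperedges. Bresler, Guo and Polyanskiy \cite{BGP24} showed that a uniform HSBM of logarithmic degree can be reconstructed from its similarity matrix. With Yao \cite{BGPY}, they proved that a random $d$-uniform hypergraph of degree $N^\delta$ can be reconstructed from this matrix when $\delta<\frac{d-1}{d+1}$, and that even partial reconstruction fails when $\delta>\frac{d-1}{d+1}$. Gong, Li and Xu \cite{GLX} treat noisy projections, and Morgan and Guo \cite{MG} give a sufficient condition for mixed sizes. Practical reconstruction methods appear in \cite{YPP,ZZK}.

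Closest to our question is the work of Brennan, Bresler and Nagaraj \cite{BBN}. They give conditions under which a random intersection graph is close in total variation to an Erd\H os--R\'enyi graph, and a matrix of intersection sizes is close to a matrix of independent Poisson entries. Projected hypergraphs are also compared with Erd\H os--R\'enyi graphs in \cite{BGP23,GLX}. Our results differ from these in three ways.
\begin{enumerate}
\item We compare two hypergraph models with each other. Any design with a layer of size at least $3$ is far from every matrix with independent entries, so no such matrix can serve as a reference.
\item We identify the layers at degrees where reconstruction of hyperedges is impossible even in the uniform model. For size $7$, reconstruction stops at degree $N^{3/4}$, while identification continues up to $N^{16/19}$.
\item We obtain matching conditions, including the limit of the distance at the threshold. We are not aware of an earlier indistinguishability result for two different mixtures of hyperedge sizes in which the higher-order layers carry a constant share of the edges.
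\end{enumerate}

Several of our tools are borrowed. Signed clique counts extend the signed triangles of Bubeck, Ding, Eldan and R\'acz \cite{BDER}, and we analyze them by an orthogonal decomposition in the manner of Janson \cite{Janson}. Poissonization is used as in \cite{BBN}. Lemma~\ref{lem:lattice} is a version of the integral design theorem of Graver and Jurkat \cite{GrJ} and Wilson \cite{Wilson}. Lemma~\ref{lem:entropy} follows the idea of the area theorem in coding theory \cite{MMU}. An entropy comparison also appears in \cite{BGPY}.

\section{Invariants and main results}\label{sec:main}

Let $X_1,X_2,\dots$ be independent uniform signs. For $t\ge2$, the \emph{profile of order $t$} of a design is the function
\[
 \kappa_t(a_1,\dots,a_t)=\sum_{m:\,d_m\ge t}\frac{(d_m-1)!}{(d_m-t)!}\,
 \E\,\alpha^{(m)}(a_1,\dots,a_t,X_{t+1},\dots,X_{d_m})
\]
on $\{\pm1\}^t$. The expected number of hyperedges that contain a given $t$-set $T$ is
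\begin{equation}\label{eq:profile}
 qN^{2-t}\bigl(\kappa_t(\sigma_T)+O(1/N)\bigr).
\end{equation}
The assortativity of \cite{AAKL} is $\xi=\frac12(\kappa_2(1,1)-\kappa_2(1,-1))$. By downward induction, the profiles of orders at least $d$ determine the \emph{total kernel} $\sum_{m:d_m=d}\alpha^{(m)}$ of size $d$.

We need three further invariants:
\[
 \rho=\sum_{m:\,d_m=2}\bigl(\alpha^{(m)}\bigr)^2,\qquad
 g_1=\gcd_m\,(d_m-1),\qquad g_2=\gcd_m\binom{d_m}{2}.
\]
The function $\rho$ measures how far the variance of an entry of $W$ falls below its mean. Every row sum of $W$ is a multiple of $g_1$, and $\sum_{i<j}W_{ij}$ is a multiple of $g_2$.

Primed symbols refer to $\cA'$. The information that separates the two designs is
\begin{equation}\label{eq:V}
 V_N=\sum_{t\ge2}\frac{J_t}{t!}\;
 \E\,\frac{(\kappa_t-\kappa_t')^2(X_1,\dots,X_t)}{\prod_{i<j\le t}\kappa_2(X_i,X_j)},
 \qquad J_t=N^{4-t}q^{\,2-\binom t2}.
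\end{equation}
The factors $J_2,J_3,J_4$ always diverge. For $t\ge5$,
\[
 J_t=\Bigl(\frac{N^{\delta_t}}{D}\Bigr)^{\binom t2-2},\qquad
 \delta_t=1-\frac{t-4}{\binom t2-2}.
\]
Table~\ref{tab:delta} shows that $\delta_t$ is not monotone. The inequality $\delta_t\ge16/19$ is equivalent to $(t-7)(3t-20)\ge0$, so it holds for all integers $t\ge5$, with equality only at $t=7$.

\begin{table}[ht]
\centering
\caption{The profile of order $t$ stops contributing to $V_N$ when $D\gg N^{\delta_t}$.}\label{tab:delta}
\smallskip
\begin{tabular}{ccccccccc}
\toprule
$t$&5&6&7&8&9&10&11&12\\
\midrule
$\delta_t$&$7/8$&$11/13$&$16/19$&$11/13$&$29/34$&$37/43$&$46/53$&$7/8$\\
&.875&.846&.842&.846&.853&.860&.868&.875\\
\bottomrule
\end{tabular}
\end{table}

In view of the threshold in \cite{BGPY}, we call a size $d$ \emph{hidden} if $\delta>\frac{d-1}{d+1}$. Let $\Phi$ be the standard normal distribution function.

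\begin{theorem}\label{thm:main}
Let $\cA$ and $\cA'$ be two designs.
\begin{enumerate}
\item[(i)] If $V_N\to\infty$, or $\rho\ne\rho'$, or $g_1\ne g_1'$, then $\tv(P,P')\to1$. If $\liminf V_N>0$ or $g_2\ne g_2'$, then $\liminf\tv(P,P')>0$.
\item[(ii)] Suppose that $(\rho,g_1,g_2)=(\rho',g_1',g_2')$ and that every layer size above $11$, if there is any, is hidden. Then
\[
 \tv(P,P')=2\Phi\bigl(\sqrt{V_N}/2\bigr)-1+o(1).
\]
\item[(iii)] Suppose that both designs have a graph layer, $\rho=\rho'$ and $V_N\to0$. Then $\tv(P,P')\to0$, whatever the layer sizes.
\end{enumerate}
\end{theorem}

Thus, if all sizes are at most $11$ or both designs have a graph layer, the designs are indistinguishable exactly when they agree in $\rho$, $g_1$, $g_2$ and in every profile $\kappa_t$ with $J_t\not\to0$. The tests in (i) run in polynomial time. The main one is a weighted sum of the signed clique counts $\prod_{\{i,j\}\subset T}(W_{ij}-\E W_{ij})$. The proof of (ii) shows that, for bounded $V_N$, such a sum approximates the log-likelihood ratio up to an additive constant.

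\begin{corollary}\label{cor}
If $D\ll N^{16/19}$, any two designs whose total kernels differ in some size are distinguishable. If $D\gg N^{16/19}$, there are two indistinguishable designs of which one has a layer of size $7$ and the other has no layer of size above $6$.
\end{corollary}

The first statement holds because every $J_t$ diverges. The second follows from Example~A in Section~\ref{sec:num}.

The tests use $\sigma$. The next result shows that this costs nothing when the SDP of \cite{AAKL} can be run first.

\begin{proposition}\label{prop:labels}
Let $\bar P$ and $\bar P'$ be the laws of $W$ when $\sigma$ is uniformly random and unobserved. Then $\tv(\bar P,\bar P')\le\tv(P,P')$. If $n\to\infty$ and $\xi\xi'>0$, the two distances differ by $o(1)$.
\end{proposition}

\section{Numerical illustrations}\label{sec:num}

Table~\ref{tab:ex} lists three pairs of designs with constant kernels. Adding the same assortative layer of size $3$ to both designs of a pair introduces communities and leaves the last column unchanged.

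\begin{table}[ht]
\centering\small
\caption{Pairs of designs. A layer is written as (size, kernel).}\label{tab:ex}
\smallskip
\begin{tabular}{clll}
\toprule
&$\cA$&$\cA'$&Indistinguishable\\
\midrule
A&$(7,1),(5,15),(3,15),(2,6)$&$(6,6),(4,20)$, four copies of $(2,3)$&iff $D\gg N^{16/19}$\\
B&$(3,21),(8,4)$&$(4,20),(11,1)$&iff $D\gg N^{7/8}$\\
C&$(3,10),(5,15)$&$(4,20),(6,4)$&never\\
\bottomrule
\end{tabular}
\end{table}

In Example A, both designs have $(\kappa_2,\dots,\kappa_6)=(102,240,480,720,720)$ and $\rho=36$, while $\kappa_7=720$ and $\kappa_7'=0$. If the mean row sum $102D$ is asymptotic to $aN^{16/19}$, then $V_N\to\frac{720}{7\cdot102^2}a^{-19}$. For $a=0.6,\,0.7,\,0.8,\,0.9,\,1$, Theorem~\ref{thm:main} gives the limiting distances $1.00,\,0.86,\,0.32,\,0.11,\,0.04$.

In Example B, both designs have $(\kappa_2,\kappa_3,\kappa_4)=(70,210,840)$ and $g_1=g_2=1$, while $\kappa_5\ne\kappa_5'$. They have no hyperedge size in common and no graph layer. Nevertheless, when $D\gg N^{7/8}$ the two hypergraphs can be coupled so that their similarity matrices are equal with high probability.

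In Example C, both designs have $(\kappa_2,\kappa_3,\kappa_4)=(80,200,360)$, so $V_N\to0$ when $D\gg N^{7/8}$. They remain distinguishable, because all row sums are even under $\cA$.

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:poisson} passes to a Poisson model, and Section~\ref{sec:cliques} analyzes signed clique counts. The harder task is to show that no other statistic does better. Section~\ref{sec:planting} shows that any small graph obeying the divisibility conditions can be planted in $W$. Section~\ref{sec:factor} uses this to write the operation of adding a hyperedge as a product of operations attached to its pairs. Section~\ref{sec:score} expands this product and obtains the derivative of the law of $W$ with respect to the design. Section~\ref{sec:labels} proves Proposition~\ref{prop:labels}, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}.

The letters $c,C$ denote positive constants, and ``bounded'' means bounded as $N\to\infty$. The letter $f$ denotes a pair of nodes, and $K_e$ is the complete graph on $e$. We view similarity matrices as multigraphs. For a multigraph $H$, let $|H|$ be its number of edges, and write $a^H=\prod_fa_f^{H_f}$ for any family $(a_f)$. Put
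\[
 \gamma_t=N^{2-t}q^{1-\binom t2}=\bigl(Nq^{(t+1)/2}\bigr)^{2-t},\qquad s_t^2=N^tq^{\binom t2},
\]
so that $J_t=N^2q\,\gamma_t=(N^2q/s_t)^2$. We have $\gamma_2=1$, and $t\ge3$ is hidden exactly when $\gamma_t\le N^{-c}$ for some $c$. In particular, $J_t=O(1)$ implies that $t\geq5$ and that $t$ is hidden.

\subsection{Poisson approximation}\label{sec:poisson}

In a \emph{Poisson hypergraph} with intensities $(\lambda_e)$, the node sets $e$ have independent Poisson$(\lambda_e)$ multiplicities. We write $W^\circ$ for its similarity matrix and put $\lambda(T)=\sum_{e\supset T}\lambda_e$.

\begin{lemma}\label{lem:poisson}
Let $n_0=\lceil n/\log N\rceil$, and let $B$ have independent entries $B_f\sim{\rm Bin}(n_0,b_f)$, where $n_0b_f^2=n\rho(\sigma_f)(\frac{\log N}{N-1})^2$. Let $\lambda_e$ be the expected number of occurrences of $e$ in the original model, reduced by $\E B_e$ if $|e|=2$. Then $W$ is within total variation distance $o(1)$ of the independent sum $W^\circ+B$. Moreover, $\E B_f=o(q)$ if $n\to\infty$.
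\end{lemma}

\begin{proof}
The mean of $B_f$ is at most $\sqrt{n_0/n}$ times the mean contribution of the graph layers to $W_f$. This gives $\lambda_f\ge0$ and the last statement.

Replacing a Bernoulli$(p)$ variable by a Poisson$(p)$ variable costs at most $p^2$ in total variation. Over the layers of size at least $3$, these costs add up to $O(n\log^2N/N)=o(1)$.

The graph layers contribute to $W_f$ a sum of Bernoulli$(p_i)$ variables. In the convolution algebra $\ell^1(\mathbb N)$, with $x$ the unit shift, its law is
\[
 \prod_i\bigl(1+p_i(x-1)\bigr)=\exp\Bigl((x-1)\sum_ip_i-\tfrac12(x-1)^2\sum_ip_i^2+E\Bigr),
\]
where $\|E\|_1=O(\sum_ip_i^3)$. The law of ${\rm Poisson}(\lambda_f)+B_f$ has the same form with $\|E\|_1=O(n_0b_f^3)$. Since $\sum_ip_i=O(1)$, the two laws differ by $O(n\log^4N/N^3)$. The sum over $f$ is $o(1)$.
\end{proof}

We identify a summable signed measure on multigraphs with a power series in variables $x_f$, so that $x^H$ is the point mass at $H$ and products are convolutions. The $\ell^1$ norm $\|\cdot\|$ is submultiplicative, and multiplication by $x^H$ preserves it. We write $\psi\cdot\mu$, with a dot, for the measure with density $\psi$ with respect to $\mu$. The law of $W^\circ$ for the intensities $s\lambda$ is
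\[
 \Pi^s=\exp\Bigl(s\sum_e\lambda_e(x^{K_e}-1)\Bigr),\qquad \Pi=\Pi^1 .
\]
Define the polynomials
\[
 y_f=\sum_{e\supset f}\frac{\lambda_e}{\lambda(f)}\,x^{K_e},\qquad u_f=y_f/x_f,\qquad z_f=y_f-1.
\]
Thus $y_f$ adds a random hyperedge through $f$. Both $y_f$ and $u_f$ are probability measures.

For node sets $T_1,\dots,T_r$, let $\sI(T_1,\dots,T_r)$ be the multiple Wiener--It\^o integral of $(e_1,\dots,e_r)\mapsto\prod_i1\{e_i\supset T_i\}$. We use the following standard facts \cite{LP,PT}.
\begin{enumerate}
\item[(P1)] \emph{Mecke formula.} We have $y^H\Pi\le\prod_f(W^\circ_f/\lambda(f))^{H_f}\cdot\Pi$, with equality if $|H|=1$. (The exact formula counts only coverings of the edges of $H$ by distinct hyperedges.) The measure $z_{f_1}\cdots z_{f_r}\Pi$ has density $\E[\sI(f_1,\dots,f_r)\mid W^\circ]/\prod_i\lambda(f_i)$ with respect to $\Pi$.
\item[(P2)] \emph{Moments.} $\E(W^\circ)^H$ is a sum over the partitions of the edges of $H$ into blocks, in which a block with node set $T$ contributes the factor $\lambda(T)$.
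\item[(P3)] \emph{Products.} For a simple graph $H$, the product $\prod_{f\in H}(W^\circ_f-\lambda(f))$ is a sum over the partitions of $H$ into \emph{random} blocks and \emph{mean} blocks, the latter having at least two edges each. A mean block with node set $T$ contributes the factor $\lambda(T)$. The random blocks, with node sets $T_1,\dots,T_r$, together contribute $\sI(T_1,\dots,T_r)$.
\item[(P4)] \emph{Isometry.} Integrals of order $r\ge1$ are centered. Since each hyperedge has boundedly many subsets, the isometry formula and the Cauchy--Schwarz inequality give
\[
 \E\Bigl(\sum a(T_1,\dots,T_r)\,\sI(T_1,\dots,T_r)\Bigr)^2\le C\sum a(T_1,\dots,T_r)^2\prod_i\lambda(T_i).
\]
\end{enumerate}

\subsection{Signed clique counts}\label{sec:cliques}

\begin{lemma}\label{lem:cliques}
Let $W=W^\circ+B$, with $B$ as in Lemma~\ref{lem:poisson}, bounded hyperedge sizes and $\lambda_e=O(qN^{2-|e|})$. Let $t\ge3$, let $c_T$ be bounded, and let $m_f=\E W_f+O(q/N)$. Then $Y=\sum_{|T|=t}c_T\,(W-m)^{K_T}$ satisfies
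\[
 \E Y=\sum_Tc_T\lambda(T)+O(N^2q^2),\qquad \Var Y=O(s_t^2+N^2q).
\]
If $t$ is hidden, then $Y-\E Y-\sum_Tc_T\,\sI\bigl((f)_{f\subset T}\bigr)$ has $L^2$ norm $o(s_t)$.
\end{lemma}

\begin{proof}
Write $W_f-m_f=(W_f^\circ-\lambda(f))+(B_f-\E B_f)+O(q/N)$, expand, and apply (P3). Regard a factor $B_f-\E B_f$ as a random block. Regard a factor $O(q/N)$ as a mean block, and enlarge its node set arbitrarily to three nodes of $T$. Then $Y$ is a sum of boundedly many terms, each indexed by a partition of the edges of $K_t$ into such blocks. Give a block with $k$ nodes the weight $w=qN^{2-k}=q^{\binom k2}\gamma_k$.

Let $\ell$ be the number of nodes in no random block. We claim that
\begin{equation}\label{eq:cover}
 \sum_{\text{mean blocks}}(k-2)\ge\min(\ell,t-2).
\end{equation}
Every mean block has $k\ge3$. If each of the $\ell$ nodes lies in at least three mean blocks, the sum is at least $\sum k/3\ge\ell$. Otherwise, one or two mean blocks through a common node cover all $t$ nodes. The sum is then at least $t-2$, unless there are exactly two mean blocks and they share exactly one node. In that case every other node lies in a random block, so $\ell=1$. This proves \eqref{eq:cover}.

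The terms without random blocks make up $\E Y$. The term with a single block is $\sum_Tc_T\lambda(T)$. By \eqref{eq:cover}, each of the others is $O(N^tq^2N^{2-t})$.

A term with a random block is centered and has $\ell\le t-2$. By (P4), the independence of the $B_f$ and \eqref{eq:cover}, its second moment is at most a constant times
\[
 N^{t-\ell}\prod_{\rm random}w\;\Bigl(N^\ell\prod_{\rm mean}w\Bigr)^2
 \le N^t\prod_{\rm all}w\le s_t^2\prod_{\rm all}\gamma_k .
\]
If $q\ge q_*=N^{-2/(t+1)}$, then $\gamma_k\le1$ for all $k\le t$, and the bound is at most $s_t^2$. The ratio $N^t\prod w/(N^2q)$ is nondecreasing in $q$, and it is at most $1$ at $q_*$, where $s_t^2=N^2q$. So for $q<q_*$ the second moment is $O(N^2q)$.

If $t$ is hidden, a block with $k\ge3$ gains a factor $N^{-c}$, and a factor $B_f-\E B_f$ gains $\Var(B_f)/q=o(1)$. Only the term in the statement remains.
\end{proof}

\subsection{Planting a small graph}\label{sec:planting}

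In Sections~\ref{sec:planting}--\ref{sec:score} we make the following assumption.
\begin{enumerate}
\item[(H)] $\cD\subset\cD^+$ are nonempty finite sets of hidden sizes with the same values of $g_1$ and $g_2$. The intensity $\lambda_e$ depends only on the numbers of nodes of $e$ in the two communities, and vanishes unless $|e|\in\cD^+$. It satisfies $\lambda_e\le CqN^{2-|e|}$, and $\lambda_e\ge cqN^{2-|e|}$ if $|e|\in\cD$.
\end{enumerate}
All estimates are uniform over such intensities. A multigraph is \emph{divisible} if its degrees are multiples of $g_1$ and its number of edges is a multiple of $g_2$. In particular, $K_e$ is divisible whenever $|e|\in\cD^+$.

\begin{lemma}\label{lem:lattice}
A divisible multigraph with boundedly many edges is a signed sum of boundedly many cliques with sizes in $\cD$.
\end{lemma}

\begin{proof}
We work within a sufficiently large bounded node set and allow negative edge weights. By adding and subtracting cliques we make the total weight zero. For $|X|=d-1$, the difference $K_{X+i}-K_{X+j}$ moves $d-1$ units of degree from $j$ to $i$, so we can next make all degrees zero. For $|X|=d-2$,
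\[
 K_{X+i+a}-K_{X+i+b}-K_{X+j+a}+K_{X+j+b}=ia-ib-ja+jb .
\]
The edges at a node $i$ form a sum of differences $ia-ib$. As long as at least four nodes remain, this identity therefore lets us delete a node while keeping all degrees zero. A weighted graph on three nodes with zero degrees is zero.
\end{proof}

Let $R_r$ be the law of the similarity matrix of the Poisson hypergraph in which each set of size $d\in\cD$ has intensity $r/(|\cD|\binom{N-2}{d-2})$. Each entry is then Poisson$(r)$. Fix $\eta>0$ with $\delta-\eta>\frac{d-1}{d+1}$ for all $d\in\cD^+$, and put $\tau=qN^{-\eta}$ and $R=R_\tau$.

\begin{lemma}\label{lem:entropy}
If $H$ is a divisible multigraph with boundedly many edges, then the positive part of $x^HR-(W/\tau)^H\cdot R$ has mass $o(1)$.
\end{lemma}

\begin{proof}
Let $\bar y_f$ and $\bar u_f$ be the polynomials $y_f$ and $u_f$ of the model $R_r$. They do not depend on $r$. Let $\tau_0=\tau/\log^2N$, let $r\in[\tau_0,\tau]$, and let $|e|=d\in\cD$. Let $C_e$ be the event that $W_f\ge1$ for all $f\subset e$. Under $R_r$,
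\begin{equation}\label{eq:clique}
 (1-o(1))\,r^{\binom d2}\le R_r(C_e)\le\E W^{K_e}\le(1+o(1))\,r^{\binom d2}.
\end{equation}
The first inequality uses the hyperedges that meet $e$ in exactly two nodes. The last follows from (P2), because $rN^{2-k}=o(r^{\binom k2})$ for $3\le k\le\max\cD^+$.

We now differentiate the Shannon entropy of $R_r$. Termwise differentiation is justified because, for fixed $N$, the variable $|W|$ has exponential tails and $\log(1/R_r(W))=O(1+|W|^2)$ on the support. Since a shift preserves entropy,
\[
 \binom N2^{-1}\frac{d}{dr}{\rm Ent}(R_r)=\frac1{|\cD|}\sum_{d\in\cD}\binom d2^{-1}{\rm KL}\bigl(x^{K_{[d]}}R_r\,\big\|\,R_r\bigr).
\]
The measure $x^{K_e}R_r$ is supported on $C_e$. By \eqref{eq:clique}, the divergence for size $d$ therefore equals $\binom d2\log(1/r)+o(1)+k_d(r)$, where
\[
 k_d(r)={\rm KL}\bigl(x^{K_e}R_r\,\big\|\,R_r(\,\cdot\mid C_e)\bigr)\ge0 .
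\]
Subadditivity of entropy gives $\binom N2^{-1}{\rm Ent}(R_\tau)\le\tau+\tau\log(1/\tau)+\tau^2$. On the other hand, $\int_{\tau_0}^\tau\log(1/r)\,dr=\tau+\tau\log(1/\tau)-o(\tau)$. Hence $\int_{\tau_0}^\tau\sum_dk_d(r)\,dr=o(\tau)$, and there is an $r$ at which every $k_d(r)$ is $o(1)$.

At this $r$, Pinsker's inequality shows that $x^{K_e}R_r$ is within $o(1)$ of $R_r(\,\cdot\mid C_e)$. By \eqref{eq:clique} and (P1), the probability measures $R_r(\,\cdot\mid C_e)$ and $\bar y^{K_e}R_r$ are both dominated by $(1+o(1))(W/r)^{K_e}\cdot R_r$, which has mass $1+o(1)$. Thus $\|(x^{K_e}-\bar y^{K_e})R_r\|\to0$. Convolving with $R_{\tau-r}$ gives the same statement for $R$.

Put $\Delta(H)=\|(x^H-\bar y^H)R\|=\|(1-\bar u^H)R\|$. Since $\bar u^H$ is a probability measure, $|\Delta(H+H')-\Delta(H)|\le\Delta(H')$. We have shown that $\Delta(K_e)\to0$ for $|e|\in\cD$, so Lemma~\ref{lem:lattice} gives $\Delta(H)\to0$. The lemma now follows from (P1).
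\end{proof}

\subsection{Factorizing a hyperedge}\label{sec:factor}

The two designs differ in order $N^2q$ hyperedges, so an error of $o(1)$ per hyperedge is far too large. We reduce it by letting different factors act on independent parts of the hypergraph, which makes their errors multiply.

For a polynomial $a$ and a number $b\le N^{O(1)}$, write $a\prec b$ if for every fixed $s>0$ there is a function $\psi$ with
\[
 \|\psi\|_{L^2(\Pi^s)}=O(b),\qquad \|a\Pi^s-\psi\cdot\Pi^s\|=N^{-\omega(1)}.
\]
For a family of polynomials, the bounds are required to be uniform. The relation obeys the triangle inequality for polynomially many terms. If $a\prec b$ and $0\le a'\le a$ coefficientwise, then $a'\prec b$. If $a\prec b$ and $a'\prec b'$, then $aa'\prec bb'$. Indeed, $aa'\Pi^s=(a\Pi^{s/2})(a'\Pi^{s/2})$, and we may use the density $\E[\psi(W_1)\psi'(W_2)\mid W_1+W_2]$ with $W_1,W_2$ independent.

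We also need cancellation in averages. Let $G$ be a bounded multigraph in which some vertices are pinned to given nodes and the other $k$ vertices are not isolated. Let $\phi$ range over the maps from its vertices to $[N]$ that respect the pins and collapse no edge. Then
\begin{equation}\label{eq:avg}
 a_\phi\prec b\ \text{ for all }\phi\quad\Longrightarrow\quad
 N^{-k}\sum_\phi a_\phi\,z^{\phi(G)}\prec b\,\bigl(N^kq^{|G|}\bigr)^{-1/2}.
\end{equation}
To see this, split $\Pi^s$ into $|G|+1$ equal factors $\Pi^{s'}$. Let the $a_\phi$ act on the first factor and each edge of $G$ on a factor of its own. By (P1), $z_f$ has density $W_f^\circ/(s'\lambda(f))-1$. These variables are centered, and by (P4) their covariance matrix has norm $O(1/q)$. Conditionally on the first factor, the second moment of the resulting sum is therefore $O(N^{-2k}q^{-|G|}\sum_\phi\psi_\phi^2)$, where $\psi_\phi$ is the density chosen for $a_\phi$. Here we used that boundedly many $\phi$ give the same list of edge images. Taking expectations proves \eqref{eq:avg}.

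\begin{lemma}\label{lem:amplify}
If $H$ is a divisible multigraph with boundedly many edges, then $u^H-1\prec N^{-c}$.
\end{lemma}

\begin{proof}
Each monomial $x^G$ of $u^H$ has $G=\sum_iK_{e_i}-H$, which is again a divisible multigraph. By Lemma~\ref{lem:entropy}, for large $N$ we can write
\[
 x^GR=\mu+x^G\mu',\qquad 0\le\mu\le(W/\tau)^G\cdot R,\quad 0\le\mu'\le R,\quad\|\mu'\|\le\tfrac12 .
\]
Applying this identity $k=\lceil\log^2N\rceil$ times gives
\[
 x^GR^k=\sum_{i=0}^{k-1}(\mu')^i\mu R^{k-1-i}+x^G(\mu')^k\le k\,\mu R^{k-1}+x^G(\mu')^k .
\]
Average over the monomials of $u^H$. Up to a measure of mass $2^{-k}$, the measure $u^HR^k$ is dominated by $k(\Psi\cdot R)R^{k-1}$, where $\Psi$ is the value of the polynomial $u^H$ at $x=W/\tau$.

We check that $\Psi$ is bounded in $L^2(R)$. By H\"older's inequality and (H), it suffices to bound every fixed moment of the average of $(W/\tau)^{K_e-f}$ over the $d$-sets $e\supset f$, for $d\in\cD^+$. By (P2), a bounded multigraph $G$ with $j$ distinct edges has $\E W^G=O(\tau^j)$. Expand the moment and expose the random sets $e_1,e_2,\dots$ in turn. A new set reuses $i$ nodes outside $f$ with probability $O(N^{-i})$, and it then repeats at most $\binom{i+2}2-1$ edges. Each repetition costs a factor $1/\tau$. Since $N^{-i}\tau^{1-\binom{i+2}2}\le1$, the moment is bounded.

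It follows that $u^HR^k$ is within $2^{-k}$ of $\psi\cdot R^k$ for some $\psi$ with $\|\psi\|_{L^2(R^k)}=O(k)$. Let $L=\lceil N^{\eta/2}\rceil$. Since $kL\tau=o(q)$, assumption (H) shows that $\Pi^s$ is the convolution of $L$ copies of $R^k$ and another probability measure. Let $u^H$ act on a uniformly chosen copy. Up to an error $2^{1-k}$, the density of $(u^H-1)\Pi^s$ is then a conditional expectation of $L^{-1}\sum_{i\le L}(\psi(W_i)-\E\psi)$, with independent $W_i\sim R^k$. Its $L^2$ norm is $O(k/\sqrt L)$.
\end{proof}

\begin{lemma}\label{lem:factor}
There are polynomials $w_f=1+\epsilon_f$ with $\epsilon_f\prec N^{-c}$ such that, for all $|e|\in\cD^+$ and all pairs $f$,
\begin{align}
 \bigl\|\bigl(x^{K_e}-(yw)^{K_e}\bigr)\Pi\bigr\|&=O(N^{-3}),\label{eq:factor}\\
 w_f\sum_{e\supset f}\frac{\lambda_e}{\lambda(f)}\,(yw)^{K_e-f}-1&\prec N^{-3}.\label{eq:fixed}
\end{align}
\end{lemma}

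\begin{proof}
Let $\nu=g_1g_2$. The multigraph made of $\nu$ copies of $f$ is divisible, so $u_f^\nu-1\prec N^{-c}$. Let $w_f$ be the Taylor polynomial of $(1+X)^{-1/\nu}$ of a large fixed degree $L$, evaluated at $X=u_f^\nu-1$. Then
\[
 w_f-1\prec N^{-c},\qquad (u_fw_f)^\nu-1\prec N^{-cL}.
\]
Put $\omega_e=(uw)^{K_e}$. Then $\omega_e^\nu-1\prec N^{-cL}$. Since $K_e$ is divisible, Lemma~\ref{lem:amplify} also gives $\omega_e-1\prec N^{-c}$. Now $\nu(\omega_e-1)$ equals $\omega_e^\nu-1$ minus terms that are at least quadratic in $\omega_e-1$. Using this boundedly many times gives $\omega_e-1\prec N^{-cL}$. As $(yw)^{K_e}=x^{K_e}\omega_e$, we obtain \eqref{eq:factor}.

Let $a$ be the left side of \eqref{eq:fixed}. Then
\[
 u_f^\nu\,a=\sum_{e\supset f}\Bigl(u_f^{\nu-1}\frac{\lambda_e}{\lambda(f)}\,x^{K_e-f}\Bigr)(\omega_e-1).
\]
Each expression in large parentheses lies coefficientwise between $0$ and $u_f^\nu$, so it is $\prec1$. Hence $u_f^\nu a\prec N^{C-cL}$. Also $a\prec N^C$, because $y_f\prec q^{-1/2}$ by \eqref{eq:avg}. In both bounds $C$ does not depend on $L$. The identity $a=w_f^\nu u_f^\nu a-((u_fw_f)^\nu-1)a$ now gives \eqref{eq:fixed} for large $L$.
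\end{proof}

\subsection{Expansion of the derivative}\label{sec:score}

The derivative of $\Pi$ when the intensities move in a direction $(h_e)$ is $\sum_eh_e(x^{K_e}-1)\Pi$. Write $h(T)=\sum_{e\supset T}h_e$.

\begin{lemma}\label{lem:score}
Let $h_e=O(qN^{2-|e|})$ vanish unless $|e|\in\cD^+$. Let $\cT$ be a set of orders $t$ with $J_t=O(1)$, and suppose that $h(T)=O(qN^{1-|T|})$ whenever $|T|\geq2$ and $|T|\notin\cT$. Then
\[
 \Bigl\|\Bigl(\sum_eh_e(x^{K_e}-1)-\sum_{|T|\in\cT}h(T)\,z^{K_T}\Bigr)\Pi\Bigr\|\to0 .
\]
\end{lemma}

\begin{proof}
We solve \eqref{eq:fixed} for $\epsilon$ in terms of $z$ and insert the solution into \eqref{eq:factor}. With $y=1+z$ and $w=1+\epsilon$, equation \eqref{eq:fixed} reads $\cL\epsilon+\cR(\epsilon)\prec N^{-3}$, where
\[
 \cL_{ff'}=\frac{\lambda(f\cup f')}{\lambda(f)},\qquad
 \cR(\epsilon)_f=\sum_{e\supset f}\frac{\lambda_e}{\lambda(f)}\sum_{H,H'}z^H\epsilon^{H'} .
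\]
The inner sum is over $H\subset K_e-f$ and $H'\subset K_e$ such that $H\ne\emptyset$ or $|H'|\ge2$.

\emph{Step 1: the linear part.} The entries of $\cL$ are $O(N^{2-|f\cup f'|})$. This property is preserved by matrix products and implies bounded absolute row sums. The matrix $\cL$ is self-adjoint for the weights $\lambda(f)$, with quadratic form $\sum_e\lambda_e(\sum_{f\subset e}a_f)^2$. Comparing coefficients gives
\[
 \sum_{|e|=d}\Bigl(\sum_{f\subset e}a_f\Bigr)^2
 =\tbinom{N-4}{d-2}\sum_fa_f^2+\tbinom{N-4}{d-3}\sum_i\Bigl(\sum_{f\ni i}a_f\Bigr)^2+\tbinom{N-4}{d-4}\Bigl(\sum_fa_f\Bigr)^2 .
\]
Taking $d\in\cD$, we see that the eigenvalues of $\cL$ lie in $[c,C]$. Moreover, $\cL$ commutes with the node permutations that preserve $\sigma$. Such matrices form an algebra of bounded dimension, so the minimal polynomial of $\cL$ has bounded degree. Hence $\cL^{-1}$ is a polynomial in $\cL$ with bounded degree and coefficients, and its entries are also $O(N^{2-|f\cup f'|})$.

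\emph{Step 2: iteration.} Take $c$ small. Suppose that $\epsilon,\epsilon'\prec N^{-c}$ and $\epsilon-\epsilon'\prec b$ entrywise. We claim that $\cR(\epsilon)-\cR(\epsilon')\prec N^{-c}b$. For the terms with $H=\emptyset$, this holds because they are at least quadratic. If $H$ has $k\ge1$ nodes outside $f$, the coefficient of $z^H$ in the difference is $\prec N^{-k}b$. By \eqref{eq:avg} with the ends of $f$ pinned, the graphs $H$ of one isomorphism type then contribute $\prec b(N^kq^{|H|})^{-1/2}\le b\gamma_{k+2}^{1/2}$. This proves the claim.

Define $\epsilon^{(0)}=0$ and $\epsilon^{(j+1)}=-\cL^{-1}\cR(\epsilon^{(j)})$. By the claim, $\epsilon-\epsilon^{(j)}\prec N^{-3}$ for some bounded $j$. For this $j$, put $\zeta_f=z_f+\epsilon_f^{(j)}+z_f\epsilon_f^{(j)}$. By \eqref{eq:factor}, $\|(x^{K_e}-(1+\zeta)^{K_e})\Pi\|=O(N^{-3})$. Since $\sum_e|h_e|=O(N^2)$, we may replace $\sum_eh_e(x^{K_e}-1)$ by
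\begin{equation}\label{eq:expansion}
 \sum_Fh(T_F)\,\zeta^F .
\end{equation}
Here $F$ ranges over the nonempty simple graphs on $[N]$, and $T_F$ is the set of non-isolated nodes of $F$.

\emph{Step 3: the form of the iterates.} A \emph{pattern} is a nonempty bounded multigraph $G$ with two roots and $k$ further vertices, none of the latter isolated. Let $\iota(G)$ be the number of isolated roots, and let $\wt(G)=N^kq^{|G|}$. An \emph{average over $G$} assigns to each pair $f$ a polynomial $N^{-k}\sum_\phi c_\phi z^{\phi(G)}$, where the roots are pinned to the ends of $f$ and the $c_\phi$ are bounded real numbers. Fix $c_0>0$ such that $N^{c_0}\le Nq$ and $N^{c_0}\le1/\gamma_t$ for $3\le t\le\max\cD^+$. Call $G$ \emph{admissible} if $\wt(G)\ge N^{\iota(G)}q$, and \emph{heavy} if in addition $\wt(G)\ge N^{c_0}$. The single edge joining the roots, which gives $z_f$, is admissible.

Take a simple graph $F$ with $t$ vertices, none isolated, and replace each edge by an admissible pattern. Suppose that $\ell$ vertices of $F$ become isolated and that the resulting multigraph $F'$ has $v$ non-isolated vertices. Each of the $\ell$ vertices is an isolated root of every pattern attached to it, so $\sum_G\iota(G)\ge\ell$. Therefore
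\begin{equation}\label{eq:subst}
 N^vq^{|F'|}=N^{t-\ell}\prod_G\wt(G)\ge N^{t-\ell+\sum_G\iota(G)}q^{|F|}\ge N^tq^{|F|}.
\end{equation}

We show by induction that each $\epsilon^{(j)}$ is a sum of boundedly many averages over heavy patterns. If this holds for $j$, then $z_f$, $\epsilon_f^{(j)}$ and $z_f\epsilon_f^{(j)}$ are sums of averages over admissible patterns. Apart from a possible factor $\epsilon_f^{(j)}$, each term of $\cR(\epsilon^{(j)})_f$ arises by the above replacement from a nonempty $F\subset K_e-f$. Take the ends of $f$ as the roots of $F'$ and sum out its other isolated vertices. By \eqref{eq:subst},
\[
 \wt(F')\ge N^{t-2+\iota(F')}q^{|F|}.
\]
If $\iota(F')\ge1$, this is at least $N^{\iota(F')}q/\gamma_t\ge N^{\iota(F')}q$. If $\iota(F')=0$, then $F$ contains both ends of $f$ but not the edge $f$, so $t\ge3$ and $\wt(F')\ge1/\gamma_t$. In both cases $F'$ is heavy. Multiplication by $\epsilon_f^{(j)}$ preserves heaviness, since weights multiply and $\iota$ cannot increase. So does $\cL^{-1}$: its diagonal part is bounded, and its off-diagonal part is the case in which $F$ is a single edge. This completes the induction.

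\emph{Step 4: the leading terms.} Split \eqref{eq:expansion} according to the isomorphism type of $F$ and the patterns on its edges. Let $\beta_t=1$ for $t\in\cT$ and $\beta_t=1/N$ otherwise. By \eqref{eq:avg} without pins and by \eqref{eq:subst}, each of the boundedly many parts is
\[
 \prec\beta_t\,N^2q\,\bigl(N^vq^{|F'|}\bigr)^{-1/2}\le\beta_t\,N^2q/s_t=\beta_t\sqrt{J_t}.
\]
For $t\notin\cT$ this equals $\sqrt{q\gamma_t}=o(1)$. For $t\in\cT$ it is $O(1)$, and we gain a power of $N$ in each of the following cases:
\begin{itemize}
\item $F$ is not complete, so that $q^{|F|}\ge q^{\binom t2-1}$;
\item $F$ is complete and some pattern has an isolated root, so that $\sum_G\iota(G)\ge\max(1,(t-1)\ell)>\ell$;
\item some pattern without isolated roots comes from $\epsilon_f^{(j)}$ or $z_f\epsilon_f^{(j)}$, so that its weight is at least $N^{c_0}q$.
\end{itemize}
What remains is $\sum_{|T|\in\cT}h(T)z^{K_T}$.
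\end{proof}

\subsection{Unknown communities}\label{sec:labels}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
The distance $\tv(P,P')$ does not depend on $\sigma$, so it equals the distance between the two joint laws of $(\{\pm\sigma\},W)$. This gives the inequality. For the second statement, it suffices to find one estimator that recovers $\pm\sigma$ under both designs.

Let $s$ be the common sign of $\xi$ and $\xi'$. The SDP of \cite{AAKL} maximizes $s\langle W,X\rangle$ over $X\succeq0$ with unit diagonal and $\langle X,\mathbf 1\mathbf 1^T\rangle=0$. Let $\Gamma$ be diagonal with $\Gamma_{ii}=s\sum_jW_{ij}\sigma_i\sigma_j$. By \cite[Lemma 1]{AAKL}, the unique optimum is $\sigma\sigma^T$ if $\Gamma+\mathbf 1\mathbf 1^T-sW$ is positive definite on $\sigma^\perp$. Under $\cA$, the scalar and matrix Bernstein inequalities give, with high probability,
\[
 \min_i\Gamma_{ii}\ge|\xi|D-O(\sqrt{D\log N}),\qquad\|W-\E W\|_{\rm op}=O(\sqrt{D\log N}).
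\]
The matrix $\E W$ is a combination of $\mathbf 1\mathbf 1^T$, $\sigma\sigma^T$ and the identity, with coefficients $O(q)$. Since $D\gg\log N$, the condition holds. The same argument applies under $\cA'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We pass to subsequences whenever convenient. Let $\cT=\{t:\kappa_t\ne\kappa_t'\}$.

\paragraph{Part (i).}
If $2\in\cT$, the statistic $\sum_f(\kappa_2'-\kappa_2)(\sigma_f)W_f$ has variance $O(N^2q)$, and its two means differ by order $N^2q$. So $\tv(P,P')\to1$. Assume from now on that $\kappa_2=\kappa_2'$. By \eqref{eq:profile}, the two values of $\E W_f$ then differ by $O(q/N)$. Let $m_f$ be the value under $\cA$.

For $t\in\cT$, apply Lemmas~\ref{lem:poisson} and~\ref{lem:cliques} with $c_T=(\kappa_t'-\kappa_t)(\sigma_T)$. The two means of $Y/(N^2q)$ differ by at least a positive constant, and both variances are $O(1/J_t)+o(1)$. If $J_t\to\infty$, Chebyshev's inequality gives $\tv(P,P')\to1$. If $J_t\ge c$, the Cauchy--Schwarz inequality shows that $\tv(P,P')$ is bounded away from zero. This proves the statements about $V_N$.

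Suppose that $\rho\ne\rho'$. In the original model, $W_f$ is a sum of independent Bernoulli$(p_a)$ variables $A_a$, indexed by the possible hyperedges through $f$. With $\bar A_a=A_a-p_a$,
\[
 (W_f-\E W_f)^2-W_f=\sum_{a\ne b}\bar A_a\bar A_b-2\sum_ap_a\bar A_a-\sum_ap_a^2 .
\]
Multiply by $(\rho-\rho')(\sigma_f)$ and sum over $f$. By orthogonality, the variance of the sum is $O(N^2q^2)=O(D^2)$. Since $\sum_ap_a^2=nN^{-2}\log^2N\,(\rho(\sigma_f)+O(1/N))$, the two means differ by order $D\log N$. Replacing $\E W_f$ by $m_f$ changes the sum by $O(1)$ in $L^2$. Hence $\tv(P,P')\to1$.

If $g_1\ne g_1'$, we may assume that $\cA'$ has a layer of size $d$ with $g_1\nmid d-1$. Consider the hyperedges of this layer that occur in the first round and lie inside community $+1$. Their number is binomial with mean of order $N\log N$. Choose one of them at random and condition on all other hyperedges. With high probability the chosen one is uniform over order $N^d$ sets, and at most one of these makes all row sums multiples of $g_1$. An event of $P$-probability one thus has $P'$-probability $o(1)$.

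If $g_2\ne g_2'$, we may assume instead that $g_2\nmid\binom d2$. The same binomial count is asymptotically uniform modulo $g_2$. So the $P'$-probability that $g_2$ divides $\sum_fW_f$ is at most $\frac12+o(1)$, while its $P$-probability is one.

\paragraph{Part (ii).}
By (i), we may assume that $V_N\to V<\infty$. Replace both models by their approximations from Lemma~\ref{lem:poisson}, with intensities $\lambda$ and $\lambda'$. The matrix $B$ has the same law in both, because $\rho=\rho'$. If $\cT$ is empty, the total kernels agree and the approximations coincide. Otherwise $J_t=O(1)$ for $t\in\cT$, which forces $\delta\ge16/19>10/12$. All sizes up to $11$, and hence all layer sizes, are then hidden.

Let $h=\lambda'-\lambda$. For $\theta\in[0,1]$, let $P_\theta$ be the law of $W^\circ+B$ with intensities $\lambda^\theta=\lambda+\theta h$. Assumption (H) holds uniformly in $\theta$. Here $\cD^+$ is the set of all sizes in the two designs, and $\cD$ is the set of sizes in $\cA$ for $\theta\le\frac12$ and in $\cA'$ for $\theta>\frac12$. By \eqref{eq:profile}, the direction $h$ satisfies the hypotheses of Lemma~\ref{lem:score}.

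Let $Z$ be the statistic
\[
 \sum_{|T|\in\cT}h(T)\prod_{f\subset T}\frac{W_f-m_f}{m_f}
\]
minus its mean under $P_0$. Its coefficients $h(T)/m^{K_T}$ are $O(N^2q/s_t^2)=O(1/s_t)$, where $t=|T|$. By \eqref{eq:profile} and \eqref{eq:V}, $\sum_{|T|\in\cT}h(T)^2/m^{K_T}\to V$. Also $\lambda^\theta(f)=(1+o(1))m_f$. Lemma~\ref{lem:cliques} and (P4) therefore show that, uniformly in $\theta$, the variable $Z$ is bounded in $L^2(P_\theta)$ and
\[
 Z-\theta V-\sum_{|T|\in\cT}h(T)\,\frac{\sI\bigl((f)_{f\subset T}\bigr)}{\prod_{f\subset T}\lambda^\theta(f)}\longrightarrow0\quad\text{in }L^2 .
\]
Combine this with Lemma~\ref{lem:score} and (P1), and convolve with the law of $B$. We obtain
\[
 \sup_\theta\bigl\|\partial_\theta P_\theta-(Z-\theta V)\cdot P_\theta\bigr\|\to0 .
\]
Fix $A>0$, multiply pointwise by the bounded function $e^{-\theta Z+\theta^2V/2}\,1\{|Z|\le A\}$, and integrate in $\theta$. For every $\theta\in[0,1]$, this gives
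\begin{equation}\label{eq:lan}
 \bigl\|1\{|Z|\le A\}\cdot\bigl(P_\theta-e^{\theta Z-\theta^2V/2}\cdot P_0\bigr)\bigr\|\to0 .
\end{equation}
Moreover, $P_\theta(|Z|>A)=O(A^{-2})$. Let $Z_\infty$ be a weak limit of $Z$ under $P_0$. Taking total masses in \eqref{eq:lan} and letting $A\to\infty$ gives $\E e^{\theta Z_\infty}=e^{\theta^2V/2}$ for $\theta\in[0,1]$. Hence $Z_\infty$ is normal with mean zero and variance $V$. Finally, \eqref{eq:lan} with $\theta=1$ yields
\[
 \tv(P_0,P_1)\to\E\bigl(1-e^{Z_\infty-V/2}\bigr)_+=2\Phi(\sqrt V/2)-1 .
\]

\paragraph{Part (iii).}
If $\cT$ is empty, Lemma~\ref{lem:poisson} gives the result. Otherwise all orders in $\cT$ are hidden, and so is size $2$. The total kernels of the sizes that are not hidden therefore agree. By Lemma~\ref{lem:poisson}, the layers of these sizes contribute asymptotically the same law under both designs, independently of the other layers. Deleting them leaves the differences $\kappa_t-\kappa_t'$ unchanged. The remaining designs have $\rho=\rho'$, $g_1=g_2=g_1'=g_2'=1$ and $V_N\to0$, so (ii) applies. \qed

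\section{Conclusions}\label{sec:concl}

We have determined which features of a multilayer HSBM survive aggregation into a similarity matrix, for layer sizes up to $11$ and for arbitrary sizes in the presence of a graph layer. The invariants $\rho,g_1,g_2$ and the profiles of orders $2$, $3$ and $4$ always leave a trace. The profile of order $t\ge5$ is lost at degree $N^{\delta_t}$, starting with $t=7$. The following cases are not covered.
\begin{itemize}
\item If some size above $11$ is not hidden, we do not find the distance in the critical window. If in addition there is no graph layer, Theorem~\ref{thm:main} gives only necessary conditions for indistinguishability. An observer may then be able to subtract the large hyperedges and expose divisibility properties of the remaining layers.
\item We assume that $D\le N^{1-\varepsilon}$. At degrees of order $N$, the factor $J_4$ is bounded, which suggests that the profile of order $4$ can then no longer be identified consistently.
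\item When $\xi=0$ and $\sigma$ is unobserved, our indistinguishability results remain valid, but the tests may be unavailable. The thresholds may be lower in that case.
\end{itemize}

\end{document}
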